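# Gibbs Sharp-MAML: Sharpness-Aware Meta Learning at a Fixed Radius without a Gradient Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbas et al. (2022) prove that Sharp-MAML drives the squared gradient of the MAML loss to zero at rate $\mathcal O(1/\sqrt T)$, provided that the upper-level perturbation radius $\alpha$ is $\mathcal O(1/\sqrt T)$. We obtain the same rate at a fixed radius, for the sharpness-aware problem itself. Our method samples its perturbations from a law parametrized by a matrix exponential. The squared norm of the mean perturbed gradient is $\mathcal O(1/\sqrt T)$, with no additive floor. In dimension $d$, the mean perturbed loss is within $\mathcal O(\alpha^3\log(d+1))$ of the true worst case, up to a term that vanishes with $T$. The cubic order is optimal for every algorithm with subexponentially many queries. If the training losses have Lipschitz third derivatives and are differentiated exactly, the lower-level step size can also stay fixed.

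## 1 Introduction

Model-agnostic meta learning (MAML; Finn et al., 2017) trains an initialization that performs well after task-specific fine-tuning. Sharp-MAML (Abbas et al., 2022) combines it with sharpness-aware minimization (SAM; Foret et al., 2021). At the upper level, it aims to minimize the largest meta-loss in a ball of radius $\alpha$ around the initialization.

Theorem 1 of Abbas et al. treats the perturbation as a bias. It shrinks both $\alpha$ and the fine-tuning step size like $1/\sqrt T$, and its conclusion concerns the unperturbed loss. In practice the radius is fixed, and normalized SAM then has a nonvanishing error floor (Si and Yun, 2023). This leads to the following question.

> *At a fixed radius, can a stochastic method drive the perturbed gradient to zero while its perturbations stay nearly worst-case?*

### 1.1 Our contributions

**(C1) Convergence at a fixed radius.** We change the upper-level perturbation rule and add momentum. The resulting single-loop method has squared residual $\mathcal O(1/\sqrt T)$, and its limiting inner-maximization gap is $\mathcal O(\alpha^3\log(d+1))$ (Theorem 1). To our knowledge, no earlier guarantee for SAM on general nonconvex losses combines a vanishing residual with a gap of order $o(\alpha^2)$. Section 2.2 shows why both are needed to detect sharpness.

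**(C2) Larger lower-level parameters.** The theorem allows a fine-tuning step of order $T^{-1/4}$ and any lower-level radius. Under one further assumption, the fine-tuning step and both radii can all be constants.

**(C3) Optimality of the cubic gap.** A gap below $c\alpha^3$ at small residual requires exponentially many queries (Theorem 2). Without a Lipschitz validation Hessian, the barrier is $c\alpha^2$. So some additional smoothness is necessary for (C1).

### 1.2 Technical challenges

Maximizing a quadratic Taylor model gives a perturbation with gap $\mathcal O(\alpha^3)$. However, the resulting update need not be the gradient of any function, and a descent argument leaves an error that does not shrink with $T$. An exact maximizer would supply a potential, but it is too expensive to compute.

We maximize over a family of perturbation laws indexed by covariance matrices, with a matrix-entropy regularizer whose range is only logarithmic in $d$. The optimality condition is a fixed-point equation that includes the entire Taylor remainder. The main step is to show that this equation is a contraction at a temperature independent of $d$. Its solution defines a smooth potential whose gradient is exactly an average of perturbed gradients.

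### 1.3 Related work

**Convergence of SAM.** Convergence to stationary points of the unperturbed loss is known for vanishing radii or unnormalized perturbations (Andriushchenko and Flammarion, 2022; Khanh et al., 2024; Oikonomou and Loizou, 2025). For normalized SAM on smooth losses, Si and Yun (2023) prove a tight floor of order $\alpha^2$ in the squared gradient; see also Adly and Le (2026). In work on meta learning, Anjum et al. (2025) report an $\mathcal O(1/T)$ rate for a gradient-matching update. That bound also concerns the unperturbed gradient at radius $\mathcal O(T^{-1/2})$. Eigen-SAM (Luo et al., 2024) aligns the perturbation with the top Hessian eigenvector.

**Min-max problems over a small ball.** The closest work is Ostrovskii et al. (2021). Using quadratic models, they find a point with Moreau-envelope gradient at most $\varepsilon$ when $\alpha=\mathcal O(\varepsilon^{2/3})$, so the radius is tied to the accuracy. Guarantees with an approximate maximization oracle also retain a floor (Jin et al., 2020). A quadratic penalty, as in Sinha et al. (2018), makes the inner problem concave but changes its value by order $\alpha^2$. General min-max stationarity needs exponentially many queries (Bernasconi et al., 2026).

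**Tools that we borrow.** Entropy smoothing of the top eigenvalue is classical (Nesterov, 2007). Our normalized Gaussian direction is the rank-one sketch of Carmon et al. (2019). Its reweighted law is the real version of the "Scrooge" measure of Jozsa et al. (1994). Our coupling uses the identity behind quantum belief propagation (Hastings, 2007). The fixed-point equation resembles that of Gaussian variational inference (Opper and Archambeau, 2009), and the use of two moving averages follows Ghadimi et al. (2020).

## 2 Preliminaries and Motivations

### 2.1 Problem formulation

Task $m\in\{1,\dots,M\}$ has a training loss $\mathcal L_m$ and a validation loss $\mathcal L'_m$, both nonnegative on $\mathbb R^d$. Write $\alpha=\alpha_{\rm up}$ and $\beta=\beta_{\rm low}$. The MAML loss and its worst case are

$$F(\theta)=\frac1M\sum_{m=1}^M\mathcal L'_m\big(\theta-\beta\nabla\mathcal L_m(\theta)\big),\qquad \Phi(\theta)=\max_{\|e\|\le\alpha}F(\theta+e).\tag{1}$$

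Unmarked norms are Euclidean or operator norms.

**Definition 1.** For a function $f$ and a probability measure $\mu$ on $\{\|e\|\le\alpha\}$, the *residual* and the *gap* are

$$R_f(\theta,\mu)=\|\mathbb E_\mu\nabla f(\theta+e)\|,\qquad \Gamma_f(\theta,\mu)=\max_{\|e\|\le\alpha}f(\theta+e)-\mathbb E_\mu f(\theta+e).$$

A point $\theta$ is *$(\varepsilon,\delta)$-stationary* if some $\mu$ has $R_f(\theta,\mu)\le\varepsilon$ and $\Gamma_f(\theta,\mu)\le\delta$.

This is an averaged form of the near-active-set criterion of Demyanov and Malozemov (1974). At $\alpha=0$ it is the usual gradient criterion. By Danskin's theorem, $(0,0)$-stationarity for $F$ means $0\in\partial\Phi(\theta)$.

The criterion also controls the Moreau envelope. If $\nabla F$ is $L$-Lipschitz and $\theta$ is $(\varepsilon,\delta)$-stationary, then for all $y$,

$$\Phi(y)\ge\mathbb E_\mu F(y+e)\ge\Phi(\theta)-\delta-\varepsilon\|y-\theta\|-\tfrac L2\|y-\theta\|^2.$$

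Hence the minimizer $y$ of $\Phi(y)+L\|y-\theta\|^2$ satisfies $2L\|y-\theta\|\le4\varepsilon+\sqrt{8L\delta}$.

### 2.2 Both errors must be below $\alpha^2$

Suppose that $\nabla f(\theta)=0$ and that $\nabla^2f$ is bounded and Lipschitz. The choice $e=0$ shows that $\theta$ is $(0,\mathcal O(\alpha^2))$-stationary. A maximizer of the quadratic model, taken with a random sign, shows that $\theta$ is $(\mathcal O(\alpha^2),\mathcal O(\alpha^3))$-stationary. Thus neither level of accuracy distinguishes one minimizer of $f$ from another.

Making both errors $o(\alpha^2)$ does distinguish them. Let $f(x,y)=(2+\sin y)(1-\cos x)$ and $\alpha\le1$. Every $\theta=(0,y)$ is a global minimizer, with sharpness $2+\sin y$. The maximum over the ball is at least $\alpha^2/3$, so $\Gamma_f\le\alpha^2/6$ implies $\mathbb E_\mu(1-\cos e_1)\ge\alpha^2/18$. Therefore

$$R_f\ge\big|\mathbb E_\mu\cos(y+e_2)(1-\cos e_1)\big|\ge(|\cos y|-\alpha)\,\alpha^2/18.$$

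A small residual now forces the derivative $\cos y$ of the sharpness to be small.

The normalized-gradient rule can stall before reaching this accuracy. If $f=(x^2-y^2)/2$ near the origin, then $(0,\alpha)$ is a fixed point of SAM, and its perturbation $(0,-\alpha)$ has gap $\alpha^2/4$.

## 3 Gibbs Sharp-MAML

### 3.1 The perturbation law

Let $n=d+1$, and let $\Pi:\mathbb R^n\to\mathbb R^d$ delete the last coordinate. It maps the unit sphere onto the unit ball. For a symmetric $n\times n$ matrix $A$ and a temperature $\tau>0$, set

$$\Sigma(A)=\frac{\exp(A/\tau)}{\operatorname{tr}\exp(A/\tau)},\qquad w\sim\mathcal N(0,\Sigma(A)),\qquad u=\frac w{\|w\|}.$$

Write $\mathbb E_A$ for this expectation, and define $\mu_A$ by

$$\mathbb E_{\mu_A}\varphi(e)=\mathbb E_A\big[\|w\|^2\varphi(\alpha\Pi u)\big].$$

Since $\mathbb E_A\|w\|^2=1$, this is a symmetric probability measure on the ball of radius $\alpha$.

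For a unit vector $u$, a vector $g$ and a symmetric matrix $N$, put $P=I-uu^\top$ and

$$B(u,g,N)=PNP+Pgu^\top+ug^\top.\tag{2}$$

This matrix is symmetric and linear in $(g,N)$. It satisfies $\|B\|\le\|N\|+2\|g\|$ and $\|B(u,g,0)\|_{\rm F}\le2\|g\|$.

### 3.2 Algorithm development

The method uses estimates $\hat g(x)$ and $\hat H(x)$ of the meta-gradient and meta-Hessian. We consider two regimes. Tildes denote fresh stochastic derivatives.

**Regime A (small, noisy fine-tuning step).** Let $\beta=\mathcal O(T^{-1/4})$. Choose any lower-level perturbations $e_m$ before drawing the samples below. Examples are zero, or a stochastic training gradient normalized to length $\alpha_{\rm low}$. With $\phi_m=x-\beta\widetilde\nabla\mathcal L_m(x+e_m)$, set

$$\hat g(x)=\frac1M\sum_m\big(I-\beta\widetilde\nabla^2\mathcal L_m(x+e_m)\big)\widetilde\nabla\mathcal L'_m(\phi_m),\qquad \hat H(x)=\frac1M\sum_m\widetilde\nabla^2\mathcal L'_m(\phi_m).$$

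Here $\hat g$ is the meta-gradient estimator of Abbas et al.

**Regime B (fixed, exact fine-tuning step).** Fix $\beta,\alpha_{\rm low}\ge0$ and a damping constant $\zeta>0$. Let

$$U_m(x)=x-\beta\nabla\mathcal L_m\Big(x+\alpha_{\rm low}\frac{\nabla\mathcal L_m(x)}{\sqrt{\|\nabla\mathcal L_m(x)\|^2+\zeta^2}}\Big).$$

In this regime $F$ denotes $\frac1M\sum_m\mathcal L'_m\circ U_m$, which equals the loss in (1) when $\alpha_{\rm low}=0$. The chain rule gives the estimators

$$\hat g=\frac1M\sum_mDU_m^\top\widetilde\nabla\mathcal L'_m(U_m),$$

$$\hat H=\frac1M\sum_m\Big[DU_m^\top\widetilde\nabla^2\mathcal L'_m(U_m)DU_m+\big\langle\widetilde\nabla\mathcal L'_m(U_m),D^2U_m\big\rangle\Big].$$

> **Algorithm 1 (Gibbs Sharp-MAML).** Given $\theta_1,\alpha,\tau,\gamma,\eta$, set $v_1=0$ and $A_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $w_t\sim\mathcal N(0,\Sigma(A_t))$ and set $u_t=w_t/\|w_t\|$.
> 2. Evaluate $\hat g_t,\hat H_t$ at $\theta_t+\alpha\Pi u_t$.
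> 3. Set $A_{t+1}=(1-\gamma)A_t+\gamma B(u_t,\Pi^\top\hat g_t,\alpha\Pi^\top\hat H_t\Pi)$.
> 4. Set $v_{t+1}=(1-\gamma)v_t+\gamma\|w_t\|^2\hat g_t$.
> 5. Set $\theta_{t+1}=\theta_t-\eta v_t$.

Each iteration makes a constant number of derivative queries per task.

## 4 Theoretical Analysis of Gibbs Sharp-MAML

### 4.1 Optimization analysis

**Assumption 1 (Lipschitz continuity).** The values, gradients and Hessians of all $\mathcal L_m$ and $\mathcal L'_m$ are Lipschitz, with positive constants $\ell_0,\ell_1,\ell_2$ respectively.

**Assumption 2 (Stochastic derivatives).** Each query to a gradient or Hessian of these losses uses fresh randomness, is unbiased, and has mean squared error at most $\sigma^2$. Hessian estimates are symmetric.

**Assumption 3 (Regime B only).** Each $\nabla^3\mathcal L_m$ is $\ell_3$-Lipschitz, and derivatives of the training losses are evaluated exactly.

Assumptions 1–2 are those of Abbas et al., imposed on both data sets of each task. This adds a Lipschitz training loss, a Lipschitz validation Hessian, and validation Hessian queries. Corollary 1 removes the last addition.

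**Theorem 1.** *Let Assumptions 1–2 hold, and Assumption 3 in Regime B. Let $\alpha\in(0,1]$ and $C_d=1+\alpha^2\log(d+1)$. Run Algorithm 1 with*

$$\tau=7\rho\alpha^2,\qquad\gamma=\frac1{\sqrt T},\qquad\eta=\frac{\gamma}{8(K+\alpha\rho)}.\tag{3}$$

*Here $K=\ell_1+\sigma$ and $\rho=\ell_2$ in Regime A, while $K,\rho$ are given by (11) in Regime B. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\,R_F(\theta_t,\mu_{A_t})^2=\mathcal O\Big(\frac{C_d}{\sqrt T}\Big),\tag{4}$$

$$\frac1T\sum_{t=1}^T\mathbb E\,\Gamma_F(\theta_t,\mu_{A_t})\le8\rho\alpha^3\log(d+1)+\mathcal O\Big(\frac{\alpha\sqrt{C_d}}{T^{1/4}}\Big),\tag{5}$$

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2=\mathcal O\Big(\frac{C_d}{\sqrt T}+\alpha^4\Big).\tag{6}$$

*The hidden constants depend on the constants in the assumptions and the regime, and on $F(\theta_1)$. They do not depend on $\alpha,d,M,T$.*

The proof, with explicit constants, is in Appendix B.

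For $\alpha=\mathcal O(T^{-1/8})$, bound (6) gives the conclusion of Theorem 1 of Abbas et al., up to the factor $C_d$. The new content is that (4) and (5) hold together at a fixed radius. When $\alpha\log(d+1)$ is small and $T$ is large, both errors fall below the $\alpha^2$ threshold of Section 2.2.

**Corollary 1.** *For fixed $\alpha$ and $d$, a variant of Algorithm 1 that evaluates only $\hat g$ has average expected squared residual $\mathcal O(T^{-1/2})$. Its average expected gap is at most $\rho\alpha^3(8\log(d+1)+3)+\mathcal O(T^{-1/4})$. The hidden constants are polynomial in $d$ and $1/\alpha$.*

In Regime A, this variant uses exactly the derivative oracles of Abbas et al.

### 4.2 Optimality analysis

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $\alpha>0$ and $\omega=\min\{\ell_0,\ell_1\alpha,\ell_2\alpha^2\}$. There is a distribution over noiseless one-task problems satisfying Assumptions 1–3 on which any randomized algorithm with $N$ queries outputs a $(c\omega,c\alpha\omega)$-stationary point with probability at most $(N+2)\exp(-cd)$. Each query may return derivatives of all orders.*

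The proof is in Appendix C. For small $\alpha$ we have $\alpha\omega=\ell_2\alpha^3$, so the dependence of (5) on $\alpha$ is optimal, and only the logarithm separates the bounds. If no bound is imposed on the Lipschitz constant of the validation Hessian, the barrier becomes $c\ell_1\alpha^2$. That order is already attained with $e=0$.

## 5 Conclusions

With a different perturbation rule, Sharp-MAML keeps its $\mathcal O(1/\sqrt T)$ rate at a fixed radius and solves the inner maximization to the best achievable order in $\alpha$. We do not know whether the logarithm in (5) is necessary. We also do not claim that the rate in $T$ is optimal, since Hessian queries allow $T^{-2/3}$ for unperturbed single-level problems (Arjevani et al., 2020). The result concerns oracle complexity: the method stores an $n\times n$ matrix, and we report no experiments.

---

# Supplementary Material

## A Properties of the Perturbation Law

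**Lemma 1.** *For $h\in C^2(\mathbb R^n)$, let $\tilde h(w)=\|w\|^2h(w/\|w\|)$ with $\tilde h(0)=0$, and let $B_h(u)=B(u,\nabla h(u),\nabla^2h(u))$. Then $\nabla\tilde h$ is Lipschitz, and for $w\ne0$,*

$$\nabla^2\tilde h(w)=B_h(u)+\big(2h(u)-\langle\nabla h(u),u\rangle\big)I.$$

*If $h$ is quadratic with Hessian $Q$, then $\mathbb E_AB_h(u)=Q$ for every $A$.*

*Proof.* Write $g=\nabla h(u)$, $N=\nabla^2h(u)$ and $c=2h(u)-\langle g,u\rangle$. Then $\nabla\tilde h(w)=\|w\|V(u)$, where $V(u)=g+cu$. Since $\nabla c=g-Nu$, we have $DV=PN+ug^\top+cI$. Thus

$$\nabla^2\tilde h=Vu^\top+(DV)P=PNP+gu^\top+ug^\top P+cI.$$

This is the claimed formula, because $gu^\top+ug^\top P=Pgu^\top+ug^\top$. The Hessian is bounded away from the origin and the gradient is continuous at the origin, so the gradient is Lipschitz.

For quadratic $h$, write $g=Qu+a$. Expanding (2) gives $B(u,Qu,Q)=Q$. The remaining term $B(u,a,0)$ is odd in $u$ and has mean zero. ∎

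**Lemma 2 (Coupling).** *Let $A_s=(1-s)A+sA'$ for $s\in[0,1]$, and let $\delta=\|A'-A\|/\tau$. There is a random $C^1$ path $w_s\sim\mathcal N(0,\Sigma(A_s))$ such that, almost surely,*

$$\|\dot u_s\|\le\frac\delta2,\qquad\Big|\frac{d}{ds}\|w_s\|^2\Big|\le2\delta\|w_s\|^2.$$

*Proof.* Put $Y_s=A_s/\tau$ and $D=(A'-A)/\tau$. Let $C_s$ be the unique solution of

$$\frac d{ds}\exp(Y_s)=C_s\exp(Y_s)+\exp(Y_s)C_s.$$

It is symmetric and continuous in $s$. Work in an eigenbasis of $Y_s$, with eigenvalues $y_i$. The left side has entries $D_{ij}(\exp y_i-\exp y_j)/(y_i-y_j)$, interpreted by continuity when $y_i=y_j$. Hence

$$(C_s)_{ij}=\tfrac12D_{ij}\,k\Big(\frac{y_i-y_j}2\Big),\qquad k(x)=\frac{\tanh x}x=\sum_{l\ge0}\frac2{x^2+(l+\frac12)^2\pi^2}.$$

Each summand is the Fourier transform of a positive function. So the matrix $W=[k((y_i-y_j)/2)]$ is positive semidefinite, with unit diagonal. The Schur product theorem, applied to $W$ and $\|D\|I\pm D$, gives $\|D\|I\pm2C_s\succeq0$. Therefore $\|C_s\|\le\delta/2$.

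Let $\Sigma_s=\Sigma(A_s)$ and $\bar C_s=C_s-\operatorname{tr}(C_s\Sigma_s)I$. Then $\|\bar C_s\|\le\delta$ and $\dot\Sigma_s=\bar C_s\Sigma_s+\Sigma_s\bar C_s$.

Draw $w_0\sim\mathcal N(0,\Sigma_0)$ and solve $\dot w_s=\bar C_sw_s$. The solution is a centered Gaussian and almost surely never vanishes. Its covariance solves the same linear equation as $\Sigma_s$, so it equals $\Sigma_s$. The two bounds follow from $\dot u_s=(I-u_su_s^\top)C_su_s$ and $\frac d{ds}\|w_s\|^2=2w_s^\top\bar C_sw_s$. ∎

## B Convergence Analysis

### B.1 Convergence analysis with a generic biased oracle

Let $f\ge0$ be $C^2$, with $\|\nabla f\|\le G$, $\|\nabla^2f\|\le K$ and a $\rho$-Lipschitz Hessian, where $\rho>0$. Conditionally on everything drawn before a query at $x$, suppose that $\hat H$ is symmetric and

$$\mathbb E\|\hat g\|^2\le G^2,\quad\mathbb E\|\hat H\|^2\le K^2,\quad\|\mathbb E\hat g-\nabla f(x)\|\le b,\quad\alpha\|\mathbb E\hat H-\nabla^2f(x)\|\le b.\tag{7}$$

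Set $\kappa=\rho\alpha^2$, so that $\tau=7\kappa$. Define

$$\Lambda=K+\alpha\rho,\qquad\nu=2G+5\alpha K\sqrt{\log n},\qquad\Delta=f(\theta_1)+\tfrac12K\alpha^2+\tfrac72\rho\alpha^3\log n.$$

**Theorem 3.** *Let $\alpha>0$ and $\varepsilon_T=(2\nu+\sqrt{\Lambda\Delta})\,T^{-1/4}+3b$. Algorithm 1 with parameters (3) satisfies*

$$\frac1T\sum_t\mathbb E\,R_f(\theta_t,\mu_{A_t})^2\le81\varepsilon_T^2,\qquad\frac1T\sum_t\mathbb E\,\Gamma_f(\theta_t,\mu_{A_t})\le8\rho\alpha^3\log n+15\alpha\varepsilon_T.$$

We first study the mean updates. Let $h_\theta(u)=f(\theta+\alpha\Pi u)/\alpha$ and $Q_\theta=\nabla^2h_\theta(0)$. Then $\nabla h_\theta=\Pi^\top\nabla f$ and $\nabla^2h_\theta=\alpha\Pi^\top\nabla^2f\,\Pi$, with derivatives of $f$ taken at $\theta+\alpha\Pi u$. Define

$$\mathcal T(\theta,A)=\mathbb E_AB_{h_\theta}(u),\qquad\mathcal G(\theta,A)=\mathbb E_{\mu_A}\nabla f(\theta+e).$$

**Lemma 3 (Contraction).** *For all $\theta,\theta',A,A'$,*

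$$\|\mathcal T(\theta,A)-Q_\theta\|\le2\kappa,\qquad\|\mathcal G(\theta,A)-\nabla f(\theta)\|\le\kappa/2,$$

$$\|\mathcal T(\theta,A)-\mathcal T(\theta',A')\|\le2\Lambda\|\theta-\theta'\|+\tfrac12\|A-A'\|,$$

$$\|\mathcal G(\theta,A)-\mathcal G(\theta',A')\|\le\Lambda\|\theta-\theta'\|+\tfrac14\|A-A'\|.$$

*Proof.* Let $r$ be $h_\theta$ minus its second-order Taylor polynomial at zero. Then $\nabla^2r$ is $\kappa$-Lipschitz, and on the unit ball

$$|r|\le\kappa/6,\qquad\|\nabla r\|\le\kappa/2,\qquad\|\nabla^2r\|\le\kappa.\tag{8}$$

Lemma 1 and the symmetry of $w$ give

$$\mathcal T=Q_\theta+\mathbb E_AB_r(u),\qquad\mathcal G=\nabla f(\theta)+\Pi\,\mathbb E_A\big[\|w\|^2\nabla r(u)\big].$$

The first two bounds follow from (8).

On the unit sphere, $u\mapsto P$ is 1-Lipschitz. By (8), the three terms of $B_r$ in (2) have Lipschitz constants at most $3\kappa$, $2\kappa$ and $\frac32\kappa$. So $B_r$ is $7\kappa$-Lipschitz.

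Now move from $A$ to $A'$ along the coupling of Lemma 2. Then $\mathcal T$ changes by at most $7\kappa\delta/2=\|A-A'\|/2$. Also,

$$\Big\|\frac d{ds}\big(\|w_s\|^2\nabla r(u_s)\big)\Big\|\le\Big(2\delta\cdot\frac\kappa2+\kappa\cdot\frac\delta2\Big)\|w_s\|^2.$$

Since $\mathbb E\|w_s\|^2=1$, the map $\mathcal G$ changes by at most $\frac32\kappa\delta=\frac3{14}\|A-A'\|$.

For fixed $A$, the maps $\mathcal T$ and $\mathcal G$ are Lipschitz in $\theta$ with constants $\alpha\rho+2K\le2\Lambda$ and $K\le\Lambda$. ∎

By Banach's theorem, the equation $A=\mathcal T(\theta,A)$ has a unique symmetric solution $A^*(\theta)$. Lemma 3 shows that $A^*$ is $4\Lambda$-Lipschitz and that $\|A^*(\theta)-Q_\theta\|\le2\kappa$.

**Lemma 4 (Exact potential).** *There is a function $\Psi\ge0$ with $\Psi(\theta_1)\le\Delta$ and $\nabla\Psi(\theta)=\mathcal G(\theta,A^*(\theta))$. Its gradient is $2\Lambda$-Lipschitz.*

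*Proof.* For $\Sigma\succ0$ of trace one, let $S(\Sigma)=-\operatorname{tr}\Sigma\log\Sigma\in[0,\log n]$. Define

$$J(\theta,\Sigma)=\alpha\,\mathbb E_{w\sim\mathcal N(0,\Sigma)}\tilde h_\theta(w)+\frac{\alpha\tau}2S(\Sigma),\qquad\Psi(\theta)=J\big(\theta,\Sigma(A^*(\theta))\big).$$

At $\Sigma=\Sigma(A)$, the first term of $J$ equals $\mathbb E_{\mu_A}f(\theta+e)$. By symmetry of $\mu_A$, it lies in $[0,f(\theta)+K\alpha^2/2]$. This proves the two bounds on $\Psi$.

The Gaussian density $p_\Sigma$ satisfies $\partial_\Sigma p_\Sigma=\frac12\nabla_w^2p_\Sigma$. Since $\nabla\tilde h_\theta$ is Lipschitz, two integrations by parts give Price's formula $\partial_\Sigma\mathbb E\tilde h_\theta=\frac12\mathbb E\nabla^2\tilde h_\theta$. Both partial derivatives of $J$ are continuous by dominated convergence, so $J$ is $C^1$. Moreover, $\nabla_\theta J(\theta,\Sigma(A))=\mathcal G(\theta,A)$.

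The matrices $\tau\log\Sigma(A)$ and $A$ differ by a multiple of $I$. For every traceless symmetric $D$, Lemma 1 therefore gives

$$\partial_\Sigma J(\theta,\Sigma(A))[D]=\frac\alpha2\langle\mathcal T(\theta,A)-A,D\rangle.$$

This vanishes at $A=A^*(\theta)$. The map $\theta\mapsto\Sigma(A^*(\theta))$ is locally Lipschitz and has traceless increments. A first-order expansion of $J$ now yields

$$\Psi(\theta+z)=\Psi(\theta)+\langle\mathcal G(\theta,A^*(\theta)),z\rangle+o(\|z\|).$$

By Lemma 3, this gradient is Lipschitz with constant $\Lambda+\frac14\cdot4\Lambda=2\Lambda$. ∎

**Lemma 5 (Gap).** *For all $\theta$ and $A$,*

$$\Gamma_f(\theta,\mu_A)\le8\rho\alpha^3\log n+\alpha\|\mathcal G(\theta,A)\|+\alpha\|A-A^*(\theta)\|.$$

*Proof.* Write $\Sigma=\Sigma(A)$. We have $\mathbb E_A\|w\|^2u=0$ and $\mathbb E_A\|w\|^2uu^\top=\Sigma$. Every point of the ball is $\alpha\Pi u$ for some unit $u$. Hence (8) gives

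$$\Gamma_f/\alpha\le\|\nabla f(\theta)\|+\tfrac12\big(\lambda_{\max}(Q_\theta)-\langle Q_\theta,\Sigma\rangle\big)+\kappa/3.$$

Next,

$$\langle A,\Sigma\rangle=\tau\log\operatorname{tr}\exp(A/\tau)-\tau S(\Sigma)\ge\lambda_{\max}(A)-\tau\log n.$$

Thus $\lambda_{\max}(Q_\theta)-\langle Q_\theta,\Sigma\rangle\le2\|A-Q_\theta\|+\tau\log n$.

Insert $\|A-Q_\theta\|\le\|A-A^*(\theta)\|+2\kappa$ and $\|\nabla f(\theta)\|\le\|\mathcal G\|+\kappa/2$. The terms in $\kappa$ total $(\frac{17}6+\frac72\log n)\kappa$, which is at most $8\kappa\log n$ for $n\ge2$. ∎

*Proof of Theorem 3.* For a random sequence, write $[x_t]=(\frac1T\sum_{t=1}^T\mathbb E\|x_t\|^2)^{1/2}$. All such quantities below are finite by (7).

**Step 1: moving averages.** Suppose that $y_1=0$ and $y_{t+1}=(1-\gamma)y_t+\gamma(\bar y_t+\xi_t)$. Let $y_t^*$ be a target sequence with $y_1^*$ deterministic, and put $Z_t=\gamma\sum_{j<t}(1-\gamma)^{t-1-j}\xi_j$. Unrolling the recursion gives

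$$y_t-y_t^*=-(1-\gamma)^{t-1}y_1^*+Z_t+\sum_{j<t}(1-\gamma)^{t-1-j}\big(\gamma(\bar y_j-y_j^*)-(y_{j+1}^*-y_j^*)\big).$$

Delaying a sequence and padding it with zeros does not increase $[\cdot]$. Minkowski's inequality therefore yields

$$[y_t-y_t^*]\le\frac{\|y_1^*\|}{\sqrt{\gamma T}}+[Z_t]+[\bar y_t-y_t^*]+\frac{[y_{t+1}^*-y_t^*]}\gamma.\tag{9}$$

We apply this to $A_t$ with target $A^*(\theta_t)$, and to $v_t$ with target $\nabla\Psi(\theta_t)$. In each case $\bar y_t$ is the mean of the new sample, conditional on the history before iteration $t$. By (7), these means are within $3b$ of $\mathcal T(\theta_t,A_t)$ and within $b$ of $\mathcal G(\theta_t,A_t)$, respectively. Both initial targets have norm at most $2G+\alpha K\le\nu$.

**Step 2: noise.** We show that $[Z_t]\le\nu\sqrt\gamma$ in both cases. The $\xi_j$ are martingale differences, and their squared weights in $Z_t$ sum to at most $\gamma$.

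For $v_t$, orthogonality and $\mathbb E\|w_t\|^4\le3$ give $\mathbb E\|Z_t\|^2\le3G^2\gamma$.

For $A_t$, split the sample into its gradient part and its Hessian part. Orthogonality in the Frobenius norm bounds the contribution of the gradient part by $2G\sqrt\gamma$.

For the Hessian part, we use the inequality of Ball, Carlen and Lieb (1994). For Schatten norms with $p\ge2$,

$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$

It makes $s\mapsto\|X+sY\|_p^2-(p-1)s^2\|Y\|_p^2$ concave. The derivative at $s=0$ is linear in $Y$, so induction gives $\mathbb E\|\sum_jY_j\|_p^2\le(p-1)\sum_j\mathbb E\|Y_j\|_p^2$ for martingale differences $Y_j$.

Take $p=1+2\log n$, so that $\|Y\|^2\le\|Y\|_p^2\le3\|Y\|^2$. Each centered Hessian term has second moment at most $4\alpha^2K^2$. The Hessian part therefore contributes at most $\alpha K\sqrt{24\gamma\log n}$, which proves the claim.

**Step 3: tracking.** Put

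$$V=[v_t],\qquad a=[A_t-A^*(\theta_t)],\qquad q=[v_t-\nabla\Psi(\theta_t)],\qquad E=2\nu T^{-1/4}+3b.$$

The two targets are Lipschitz in $\theta$ with constants $4\Lambda$ and $2\Lambda$, and $\Lambda\eta/\gamma=1/8$. Inequality (9) and Lemma 3 give

$$a\le E+\tfrac12a+\tfrac12V,\qquad q\le E+\tfrac14a+\tfrac14V.$$

Consequently,

$$a\le2E+V,\qquad q\le\tfrac32E+\tfrac12V.\tag{10}$$

**Step 4: descent.** Lemma 4 and $\Lambda\eta\le1/8$ imply

$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\tfrac78\eta\|v_t\|^2+\eta\|v_t\|\,\|v_t-\nabla\Psi(\theta_t)\|.$$

Sum over $t$, take expectations and apply Cauchy–Schwarz to get $\frac78V^2\le\Delta/(\eta T)+Vq$.

Let $W=\sqrt{\Lambda\Delta}\,T^{-1/4}$, so that $\Delta/(\eta T)=8W^2$ and $\varepsilon_T=E+W$. By (10), $V^2\le\frac{64}3W^2+4EV$, and so $V\le4E+5W$. It follows that $a\le6\varepsilon_T$ and

$$[\mathcal G(\theta_t,A_t)]\le V+q+\tfrac14a\le\tfrac74V+2E\le9\varepsilon_T.$$

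This is the residual bound. Averaging Lemma 5 gives the gap bound. ∎

### B.2 Proof of Theorem 1

**Regime A.** Take $f=\frac1M\sum_m\mathcal L'_m$, $K=\ell_1+\sigma$ and $\rho=\ell_2$. Every stochastic gradient has conditional root mean square at most $\ell_0+\sigma$, and every stochastic Hessian has conditional root mean square at most $K$. The moment bounds in (7) thus hold with $G=(1+\beta K)(\ell_0+\sigma)$.

Also, $\mathbb E\|\phi_m-x\|\le\beta(\ell_0+\sigma)$ for any choice of $e_m$. Taking expectations over the validation samples first gives

$$\|\mathbb E\hat g-\nabla f(x)\|\le\beta\ell_1(\ell_0+\sigma)+\beta K\ell_0,\qquad\|\mathbb E\hat H-\nabla^2f(x)\|\le\beta\ell_2(\ell_0+\sigma).$$

So (7) holds with $b=\beta(\ell_0+\sigma)(2K+\alpha\ell_2)=\mathcal O(T^{-1/4})$.

To pass from $f$ to $F$, note that $|F-f|\le\beta\ell_0^2$ and $\|\nabla F-\nabla f\|\le2\beta\ell_0\ell_1\le b$ everywhere. Hence $f(\theta_1)\le F(\theta_1)+\beta\ell_0^2$. For every $(\theta,\mu)$ we also have $R_F\le R_f+b$ and $\Gamma_F\le\Gamma_f+2\alpha b$.

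**Regime B.** The map $z\mapsto z/\sqrt{\|z\|^2+\zeta^2}$ has its first three derivatives bounded in terms of $\zeta$ alone. By Assumptions 1 and 3 and the chain rule, there are constants $c_1\ge1$ and $c_2,c_3\ge0$, independent of $d$, such that $\|DU_m\|\le c_1$, $\|D^2U_m\|\le c_2$, and $D^2U_m$ is $c_3$-Lipschitz.

The estimators are unbiased for $f=F$. The conditions of Section B.1 hold with $b=0$, $G=c_1(\ell_0+\sigma)$ and

$$K=c_1^2(\ell_1+\sigma)+c_2(\ell_0+\sigma),\qquad\rho=c_1^3\ell_2+3c_1c_2\ell_1+c_3\ell_0.\tag{11}$$

In both regimes, $\alpha\le1$ gives $\varepsilon_T^2=\mathcal O(C_d/\sqrt T)$. Theorem 3 yields (4) and (5). Lemma 3 gives $\|\nabla F(\theta_t)\|\le R_f(\theta_t,\mu_{A_t})+\rho\alpha^2/2+b$, which yields (6). ∎

### B.3 Proof of Corollary 1

Keep $f,G,K,\rho,b$ from Section B.2, and let $s=\min\{\alpha/2,\rho\alpha^2/K\}$. Let $y$ and $y'$ be uniform on the unit ball and the unit sphere of $\mathbb R^d$. The function $f_s(x)=\mathbb Ef(x+sy)$ inherits the regularity of $f$, and $|f_s-f|\le Ks^2/2$. The divergence theorem gives

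$$\nabla^2f_s(x)=\frac ds\,\mathbb E\big[\nabla f(x+sy')\,y'^\top\big].$$

Use $\hat g(x+sy)$ as the gradient estimate, and the symmetric part of $(d/s)\hat g(x+sy')y'^\top$ as the Hessian estimate. These satisfy (7) for $f_s$, with $K$ replaced by $\max\{K,dG/s\}$ and $b$ replaced by $b\alpha d/s$.

Apply Theorem 3 to $f_s$ at radius $\alpha-s$. Let $\mu'_t$ be the law of $e+sy$, where $e\sim\mu_{A_t}$ is independent of $y$. This law is supported on the ball of radius $\alpha$. Its mean loss and mean gradient for $f$ equal those of $\mu_{A_t}$ for $f_s$. In particular, the residual $R$ is unchanged.

On the ball of radius $\alpha$ around $\theta_t$, we have $\|\nabla f\|\le R+2K\alpha$. The gap therefore grows by at most

$$s(R+2K\alpha)+Ks^2/2\le\alpha R+3\rho\alpha^3.$$

Averaging over $t$ proves the corollary. ∎

## C Proof of Theorem 2

We use the standard hidden-bump argument (Nemirovski and Yudin, 1983). First take $\alpha=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$. For a unit vector $v$, define

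$$f_0(x)=\sqrt{1+\|x\|^2},\qquad f_v(x)=f_0(x)+c_0\chi(\|x-v\|^2).$$

Choose the absolute constant $c_0>0$ so that the bump has gradient norm at most $1/2$. On the support of the bump, $\|\nabla f_0\|\ge3/5$. So the only critical point of $f_v$ is its strict global minimizer $0$. The first three derivatives of $f_v$ have operator norms at most an absolute constant $C$.

**Step 1: no $\theta\perp v$ is $(0,0)$-stationary.** Let $\hat\theta=\theta/\|\theta\|$, with $\hat\theta=0$ if $\theta=0$. Any maximizer $x$ of $f_v$ on the unit ball around $\theta$ lies on the boundary, and $\nabla f_v(x)$ is a positive multiple of $x-\theta$. There are two cases.

- If $\|x-v\|<1/4$, then $\langle x-\theta,\hat\theta+2v\rangle\ge-1+3/2>0$.
- Otherwise $f_v(x)=f_0(x)$, so $x$ also maximizes $f_0$ on the ball. This is impossible when $\theta=0$, since $f_v(v)>\sqrt2$. Hence $x-\theta=\hat\theta$, and the same inner product equals $1$.

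All gradients at maximizers thus have positive inner product with $\hat\theta+2v$, so no average of them vanishes.

**Step 2: a quantitative version.** We claim that there is an absolute $c_*\in(0,1/3)$ such that every $(c_*,c_*)$-stationary point has $\|\theta\|\le3$ and $|\langle\theta,v\rangle|>c_*$.

If $\|\theta\|>3$, the ball misses the bump. Throughout the ball, $\langle\nabla f_v,\hat\theta\rangle\ge(\|\theta\|-1)/(\|\theta\|+2)\ge2/5$, which rules out such points.

For $\|\theta\|\le3$, we reduce to $d=3$. Choose coordinates in which $v$ is the first basis vector and $\theta$ lies in the span of the first two. Replace each perturbation $e$ by $(e_1,e_2,\pm\|(e_3,\dots,e_d)\|)$, with a fair random sign. This preserves the gap and the first two coordinates of the mean gradient, and makes the third coordinate zero.

If the claim failed, there would be pairs $(\theta_j,\mu_j)$ in $\mathbb R^3$ with $\|\theta_j\|\le3$ whose residual, gap and $|\langle\theta_j,v\rangle|$ all tend to zero. Along a subsequence, $\theta_j$ converges and $\mu_j$ converges weakly. The limit contradicts Step 1.

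**Step 3: hiding $v$.** Draw $v$ uniformly from the sphere. We use the spherical cap bound $\Pr(\langle v,z\rangle\ge t)\le\exp(-dt^2/2)$, valid for unit $z$ and $t\ge0$.

Fix the algorithm's random seed and run it on $f_0$. Its queries and output are then independent of $v$. A query $x$ with $\|x-v\|\le1/4$ satisfies $\langle v,x/\|x\|\rangle\ge1/2$. So the runs on $f_0$ and $f_v$ coincide, except with probability at most $N\exp(-d/8)$. By Step 2, the output of the run on $f_0$ is $(c_*,c_*)$-stationary for $f_v$ with probability at most $2\exp(-dc_*^2/18)$.

**Step 4: scaling.** Take $M=1$, $\mathcal L_1=0$ and $\mathcal L'_1(x)=(\alpha\omega/C)f_v(x/\alpha)$. Assumptions 1–3 hold, and $F=\mathcal L'_1$ for every $\beta$ and $\alpha_{\rm low}$. Residuals scale by $\omega/C$ and gaps by $\alpha\omega/C$. The theorem follows with $c=\min\{c_*/C,\ c_*^2/18\}$. ∎
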